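# A Short Proof of the Efficiency of Hyper's Exploitation Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that explores with one policy and exploits with another must learn a policy that it seldom runs to the end. Wang et al. state that their algorithm Linear-UCB-Hyper does so in linear MDPs with sample complexity $\tilde O(d^3H^4/\epsilon^2)$. We give a short, self-contained proof of this rate. It rests on one inequality: the bonus-free value estimate is at most the midpoint of the optimistic estimate and the true value of the exploitation policy. The statement needs two corrections. Samples must be counted in episodes, and the optimistic estimate is clipped at $2H$ instead of $H$. We show by counterexamples that the statement is false if either correction is omitted. For the unchanged algorithm, we prove the polynomial sample complexity asserted in the informal version of the theorem.

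## 1 Introduction

Reinforcement learning (RL) algorithms often explore by adding a bonus to the reward. The algorithm Hyper of Wang, Liu, Li, Amani, Zhou and Yang [1] trains an exploration policy with a bonus and an exploitation policy without one. Each episode starts with the exploitation policy and switches to the exploration policy at a random time.

The main theorem of [1] says that the exploitation policy becomes near-optimal after polynomially many samples [1, Theorem 4.2]. Its formal version gives the rate $\tilde O(d^3H^4/\epsilon^2)$ [1, Theorem B.1], which is deduced from a regret bound of $\tilde O(\sqrt{d^3H^3T})$ [1, Theorem B.14]. The argument uses sixteen lemmas. It carries out the analysis of Jin et al. [2] twice, once for the optimistic value function and once for an auxiliary pessimistic one. The step connecting the pessimistic function to the exploitation policy is invalid, and the formal statement is in fact false as printed.

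This paper makes three contributions.

- **A short proof of the full rate.** With the optimistic ceiling raised from $H$ to $2H$, we prove the regret bound and a sample complexity of $\tilde O(d^3H^4/\epsilon^2)$ episodes, for every truncation probability $p$. The proof has three lemmas and two elementary auxiliary facts, all proved here. It uses no pessimistic function, self-normalized inequality or regret decomposition. It also improves the factor $1/p$ in the regret bound of [1] to $1/\sqrt p$.
- **The informal theorem, with no change to the algorithm.** With the ceiling $H$, we prove that $\tilde O(d^4H^8/\epsilon^2)$ episodes suffice.
- **Counterexamples to the printed rate.** With the ceiling $H$, both formal theorems of [1] fail. With either ceiling, the rate fails if it counts steps instead of episodes.

The short proof is Appendix A together with the two facts in Appendix D. It does not depend on the other results.

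## 2 Preliminaries

We consider an episodic MDP with state space $\mathcal S$, finite action set $\mathcal A$, horizon $H$, transitions $\mathbb P_h$ and rewards $r_h\in[0,1]$. As in the analysis of [1], the discount factor is $1$. There are $K$ episodes and $T=KH$ steps. The initial states $s_1^k$ may be chosen adaptively.

We write $V_h^\pi$ and $V_h^\star$ for the value of a policy $\pi$ and the optimal value. Both lie in $[0,H-h+1]$, and all value functions vanish at step $H+1$. For a function $f$ on $\mathcal S$, let
$$\mathbb P_hf(s,a)=\mathbb E_{s'\sim\mathbb P_h(\cdot\mid s,a)}f(s'),\qquad \mathcal T_hf=r_h+\mathbb P_hf .$$
We put $\|x\|_\Lambda^2=x^\top\Lambda x$ and $\operatorname{clip}_B(x)=\min\{B,\max\{0,x\}\}$. The symbols $\tilde O$ and $\tilde\Omega$ hide logarithmic factors.

## 3 Warm-up Example

Take one state and one step, and ignore clipping. Suppose that an estimate $Q$ of the reward satisfies $|Q-r|\le b$. Exploitation picks a maximizer $a$ of $Q$, and exploration picks a maximizer $\hat a$ of $\hat Q=Q+3b$. Call the two maxima $V$ and $\hat V$.

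The argument of [1] bounds $r(a)$ from below by the maximum $\check V$ of a pessimistic estimate. It relies on the claim that pessimistic values lie below the values of *every* policy [1, Lemma B.13]. This cannot hold. With two actions of rewards $0$ and $1$, the number $\check V$ tends to $1$, while one policy has value $0$.

A valid lower bound is already available. The bonus at $a$ exceeds the error at $a$, so
$$\hat V+r(a)\ \ge\ \big(Q(a)+3b(a)\big)+\big(Q(a)-b(a)\big)\ \ge\ 2V .$$
It follows that
$$\max r-r(a)\ \le\ \hat V-r(a)\ \le\ 2(\hat V-V)\ \le\ 6\,b(\hat a).$$
The loss of the exploiting action is therefore controlled by the uncertainty of the exploring action, which shrinks as that action is played.

The midpoint inequality $2V\le\hat V+r(a)$ survives Bellman backups, because they are affine and monotone. It survives clipping when the ceiling of $\hat V$ is twice that of $V$.

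## 4 Hyper: Algorithm and Theoretical Results

**Assumption 4.1 (Linear MDP [2]).** There is a known feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$ such that
$$r_h(s,a)=\phi(s,a)^\top\theta_h,\qquad \mathbb P_h(\cdot\mid s,a)=\phi(s,a)^\top\mu_h(\cdot).$$
Here $\mu_h$ is a vector of signed measures, $\|\theta_h\|\le\sqrt d$, and $\big\||\mu_h|(\mathcal S)\big\|\le\sqrt d$.

The last bound is on total variations, which is how it is used in [1, Lemma B.5]. We abbreviate $\phi_h^k=\phi(s_h^k,a_h^k)$. As in [1], the ridge parameter is $1$ and
$$\iota=\log(2dT/\delta),\qquad \beta=c\,dH\sqrt\iota .$$

**Algorithm 1 (Linear-UCB-Hyper with optimistic ceiling $B\in\{H,2H\}$).** The *fit* to the first $n$ episodes is computed for $h=H,\dots,1$ by
$$\Lambda_h=I+\sum_{\tau\le n}\phi_h^\tau(\phi_h^\tau)^\top,$$
$$w_h=\Lambda_h^{-1}\sum_{\tau\le n}\phi_h^\tau\big[r_h(s_h^\tau,a_h^\tau)+V_{h+1}(s_{h+1}^\tau)\big],\qquad Q_h=\operatorname{clip}_H\big(w_h^\top\phi\big),$$
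$$\hat w_h=\Lambda_h^{-1}\sum_{\tau\le n}\phi_h^\tau\big[r_h(s_h^\tau,a_h^\tau)+\hat V_{h+1}(s_{h+1}^\tau)\big],\qquad \hat Q_h=\operatorname{clip}_B\big(\hat w_h^\top\phi+\beta\|\phi\|_{\Lambda_h^{-1}}\big),$$
where $V_h=\max_aQ_h(\cdot,a)$ and $\hat V_h=\max_a\hat Q_h(\cdot,a)$. The exploitation policy $\pi$ is greedy for $Q$, and the exploration policy $\hat\pi$ is greedy for $\hat Q$. Ties are resolved arbitrarily when the fit is made.

Start from the fit to no data. In episode $k=1,\dots,K$:

1. Receive $s_1^k$ and draw an independent length $L^k$ with $\Pr(L^k=l)=p(1-p)^l$ for $l\ge0$.
2. Follow $\pi$ at steps $h\le L^k$, and follow $\hat\pi$ afterwards.
3. If $L^k=0$, replace the current fit by the fit to the first $k-1$ episodes.

For $B=H$ this is the algorithm of [1], without the pessimistic function, which never affects an action. A superscript $k$ marks the fit in force during episode $k$. The quantity to be bounded is
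$$\Delta_k=V_1^\star(s_1^k)-V_1^{\pi^k}(s_1^k).$$

### 4.1 Theoretical Result

**Theorem 4.2 (Informal).** *Fix any $p\in(0,1)$. Under Assumption 4.1, with high probability, Algorithm 1 finds an $\epsilon$-optimal exploitation policy in $\tilde O(d^3H^4/\epsilon^2)$ episodes when $B=2H$. When $B=H$, the uniform mixture of its exploitation policies is $\epsilon$-optimal after $\tilde O(d^4H^8/\epsilon^2)$ episodes.*

The formal statements are Theorems A.1 and B.1 below.

Episodes are the unit that the regret bound of [1] itself gives, since $\sqrt{d^3H^3T}/K=\sqrt{d^3H^4/K}$. Proposition C.1 shows that the word "steps" in [1, Theorem B.1] cannot be taken literally. Theorem C.2 shows that for $B=H$ the rate fails even in episodes.

## 5 Related Work

Optimistic least-squares value iteration for linear MDPs is due to Jin et al. [2]. The class of value functions in Lemma A.2 and the first two comparisons in Lemma A.3 come from their analysis. Our regression bound uses the classical least-squares argument with an exponential supermartingale, as in Russo and Van Roy [3]. Foster and Rakhlin [4] apply that argument to optimistic value iteration with a joint cover of predictors and targets. Lemma D.1 is the elliptical potential lemma [5] with a delay, and Lemma D.2 is a standard multiplicative Chernoff bound. He, Zhou and Gu [6] bound the number of episodes in which the *optimistic* policy is $\epsilon$-suboptimal by $\tilde O(d^3H^4/\epsilon^2)$.

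Guarantees for a policy that did not collect the data are common in reward-free RL [7, 8], where exploration is designed for coverage. Computable bounds on suboptimality, like the one in Theorem A.1, are the policy certificates of Dann et al. [9]. Cassel and Rosenberg [10] discuss the role of clipping in linear MDPs.

For bandits, it is folklore that the greedy action is no more uncertain than the optimistic one, and Section 3 is a variant of that remark. We know of no earlier use of the multi-step midpoint inequality, and of no earlier correction of the theorem of [1].

## 6 Conclusion

The efficiency of Hyper's exploitation policy follows from the usual analysis of optimism and two further short inductions, provided that clipping leaves room for the bonus. With the printed ceiling the algorithm is still polynomially efficient, but not at the stated rate. We have not determined its exact rate.

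## References

[1] Y. Wang, C. Liu, Y. Li, S. Amani, B. Zhou, L. F. Yang. Hyper: Hyperparameter robust efficient exploration in reinforcement learning. arXiv:2412.03767; ICML 2025. Our statements and numbering refer to the arXiv version of December 2024.

[2] C. Jin, Z. Yang, Z. Wang, M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT 2020.

[3] D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS 2013.

[4] D. J. Foster, A. Rakhlin. Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730.

[5] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS 2011.

[6] J. He, D. Zhou, Q. Gu. Logarithmic regret for reinforcement learning with linear function approximation. arXiv:2011.11566.

[7] R. Wang, S. S. Du, L. F. Yang, R. Salakhutdinov. On reward-free reinforcement learning with linear function approximation. arXiv:2006.11274.

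[8] A. Zanette, A. Lazaric, M. J. Kochenderfer, E. Brunskill. Provably efficient reward-agnostic navigation with linear value iteration. arXiv:2008.07737.

[9] C. Dann, L. Li, W. Wei, E. Brunskill. Policy certificates: Towards accountable reinforcement learning. arXiv:1811.03056.

[10] A. Cassel, A. Rosenberg. Warm-up free policy optimization: Improved regret in linear Markov decision processes. arXiv:2407.03065.

## Appendix A: Proof of Efficiency of Hyper

**Theorem A.1.** *There is an absolute constant $c_0$ with the following property. Let Assumption 4.1 hold, and let $B=2H$, $c\ge c_0$ and $p,\delta\in(0,1)$. With probability at least $1-\delta$, the computable numbers $C_k=2(\hat V_1^k-V_1^k)(s_1^k)$ satisfy*
$$\Delta_k\le C_k\quad\text{for all }k,\qquad\qquad \sum_{k=1}^KC_k^2\le\frac{100\,c^2d^3H^4\iota^2}{p}.$$
*In particular, $\sum_k\Delta_k\le10\,c\,\iota\sqrt{d^3H^3T/p}$. If the initial state is fixed, the exploitation policy $\pi^k$ with the smallest $C_k$ is $\epsilon$-optimal once $K\ge100\,c^2d^3H^4\iota^2/(p\epsilon^2)$.*

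For a given fit, let $b_h$ be one third of the bonus, and let $W_h$ be its expected sum under the exploration policy:
$$b_h=\tfrac\beta3\|\phi\|_{\Lambda_h^{-1}},\qquad W_h(s)=(b_h+\mathbb P_hW_{h+1})(s,\hat\pi_h(s)),\qquad W_{H+1}=0 .$$
The lemmas hold for both values of $B$ unless stated otherwise.

**Lemma A.2 (Regression error).** *If $c\ge c_0$, then with probability at least $1-\delta/2$, every fit satisfies, at all steps and state-action pairs,*
$$\min\{H,\ \mathcal T_hV_{h+1}-b_h\}\ \le\ Q_h\ \le\ \mathcal T_hV_{h+1}+b_h,\tag{1}$$
$$\min\{B,\ \mathcal T_h\hat V_{h+1}+2b_h\}\ \le\ \hat Q_h\ \le\ \mathcal T_h\hat V_{h+1}+4b_h.\tag{2}$$

*Proof.* Let $(w,f)$ be $(w_h,V_{h+1})$ or $(\hat w_h,\hat V_{h+1})$ in the fit to $n$ episodes. By Assumption 4.1, $\mathcal T_hf=\phi^\top u$, where $u=\theta_h+\int f\,d\mu_h$ and $\|u\|\le3H\sqrt d$. Put $v=w-u$. It suffices to show that $\|v\|_{\Lambda_h}\le\beta/3$. Indeed, Cauchy–Schwarz then gives $|w^\top\phi-\mathcal T_hf|\le b_h$, and (1) and (2) follow because $\mathcal T_hf\ge0$.

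Write $x_\tau=v^\top\phi_h^\tau$ and $\xi_\tau=f(s_{h+1}^\tau)-\mathbb P_hf(s_h^\tau,a_h^\tau)$. The definition of $w$ says that $\Lambda_hv=\sum_{\tau\le n}\phi_h^\tau\xi_\tau-u$. Hence
$$\|v\|_{\Lambda_h}^2=2v^\top\Lambda_hv-\|v\|_{\Lambda_h}^2=\underbrace{\sum_{\tau\le n}(2x_\tau\xi_\tau-x_\tau^2)}_{Z(v,f)}-2v^\top u-\|v\|^2\ \le\ Z(v,f)+9dH^2 .$$

For a *fixed* vector $v$ and a *fixed* function $f:\mathcal S\to[0,2H]$, each $\xi_\tau$ is conditionally centered and lies in an interval of length $2H$. Hoeffding's lemma bounds the conditional mean of $e^{t\xi_\tau}$ by $e^{t^2H^2/2}$. Taking $t=x_\tau/H^2$ for each $\tau$ in turn gives
$$\mathbb E\exp\big(Z(v,f)/(2H^2)\big)\le1.\tag{3}$$

We pass to the random pair $(v,f)$ by rounding. The function $f$ has the form
$$f(s)=\max_a\operatorname{clip}_{B'}\big(y^\top\phi(s,a)+\|M\phi(s,a)\|\big),\qquad B'\in\{H,2H\},$$
where $y$ is zero or a fitted weight, and $M$ is $0$ or $\beta\Lambda_{h+1}^{-1/2}$. Every fitted weight has norm at most $3HK$, because $\Lambda\succeq I$. So all entries of $(v,y,M)$ lie in $[-R,R]$, where $R=6dHK+\beta$.

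Round these entries toward zero to multiples of $\rho=R^{-3}$. Each $x_\tau$ moves by at most $d\rho$, and each $\xi_\tau$ by at most $4d\rho$. Since $|x_\tau|\le dR$ and $|\xi_\tau|\le R$, the sum $Z$ moves by at most $12Kd^2R\rho\le1$.

There are at most $R^{15d^2}$ rounded triples and $2KH\le R/2$ choices of $(B',n,h)$. By (3), Markov's inequality and a union bound, with probability at least $1-\delta/2$ all of them have $Z\le32d^2H^2\log(R/\delta)$. On this event,
$$\|v\|_{\Lambda_h}^2\le32d^2H^2\log(R/\delta)+1+9dH^2=O\big(d^2H^2(\iota+\log(1+c))\big).$$
This is at most $\beta^2/9=c^2d^2H^2\iota/9$ once $c$ exceeds an absolute constant. ∎

**Lemma A.3 (Value comparisons).** *If a fit satisfies (1) and (2), then at every step and state,*
$$\text{(a) }V_h^\star\le\hat V_h,\qquad\text{(b) }\hat V_h\le V_h^{\hat\pi}+4W_h,\qquad\text{(c) }V_h\ge V_h^{\hat\pi}-W_h .$$
*If $B=2H$, then also*
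$$\text{(d) }2V_h\le\hat V_h+V_h^\pi .$$

*Proof.* Each claim is trivial at step $H+1$. Assume that it holds at step $h+1$, and fix a state $s$.

(a) By (2), $\hat Q_h\ge\min\{B,\mathcal T_hV_{h+1}^\star\}=\mathcal T_hV_{h+1}^\star$. Maximize over actions.

(b) At $(s,\hat\pi_h(s))$, inequality (2) gives
$$\hat V_h(s)=\hat Q_h\le\mathcal T_hV_{h+1}^{\hat\pi}+4(b_h+\mathbb P_hW_{h+1})=V_h^{\hat\pi}(s)+4W_h(s).$$

(c) At the same pair, inequality (1) gives
$$V_h(s)\ge Q_h\ge\min\{H,\ \mathcal T_hV_{h+1}^{\hat\pi}-b_h-\mathbb P_hW_{h+1}\}=V_h^{\hat\pi}(s)-W_h(s).$$

(d) At $(s,\pi_h(s))$, use (2), then the induction hypothesis, and then (1) together with $Q_h\le H$:
$$\begin{aligned}\hat V_h(s)+V_h^\pi(s)&\ge\min\{2H,\ \mathcal T_h\hat V_{h+1}+2b_h\}+\mathcal T_hV_{h+1}^\pi\\&\ge\min\{2H,\ 2\mathcal T_hV_{h+1}+2b_h\}\ \ge\ 2Q_h=2V_h(s).\qquad∎\end{aligned}$$

**Lemma A.4 (Total uncertainty).** *With probability at least $1-\delta/2$,*
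$$\sum_{k=1}^KW_1^k(s_1^k)^2\le\beta^2H^2d\iota/p .$$

*Proof.* Let $Y_k=\frac1H\sum_h\|\phi_h^k\|^2_{(\Lambda_h^k)^{-1}}\in[0,1]$, and let $X_k=Y_k\mathbf 1\{L^k=0\}$. During the $j$-th episode with $L^k=0$, the fit includes the first $j-2$ such episodes. Lemma D.1 with $\ell=2$, applied at each step $h$, therefore gives $\sum_kX_k\le3d\iota$.

By Cauchy–Schwarz,
$$\Big(\sum_hb_h^k(s_h^k,a_h^k)\Big)^2\le\tfrac19\beta^2H^2Y_k.\tag{4}$$
Let $\mathcal F_k$ be the history just before $L^k$ is drawn. Given $\mathcal F_k$, we have $L^k=0$ with probability $p$, and then the whole episode follows $\hat\pi^k$. By (4) and Jensen's inequality,
$$p\,W_1^k(s_1^k)^2\le\tfrac19\beta^2H^2\,\mathbb E[X_k\mid\mathcal F_k].$$
By Lemma D.2, with probability at least $1-\delta/2$ these conditional expectations sum to at most $6d\iota+2\iota\le9d\iota$. ∎

*Proof of Theorem A.1.* Work on the events of Lemmas A.2 and A.4. At $s_1^k$, apply (a), then (d), and then (b) and (c):
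$$0\le\Delta_k\ \le\ \hat V_1^k-V_1^{\pi^k}\ \le\ 2(\hat V_1^k-V_1^k)\ \le\ 10\,W_1^k .$$
Squaring and using Lemma A.4 bounds $\sum_kC_k^2$. The remaining claims follow from $\sum_kC_k\le(K\sum_kC_k^2)^{1/2}$ and $\min_kC_k^2\le\frac1K\sum_kC_k^2$. ∎

## Appendix B: Efficiency with the Printed Ceiling

For $B=H$, only comparison (d) is lost. We replace it by showing that states with $V_h$ close to $H$ are likely to be entered only from uncertain state-action pairs.

**Theorem B.1.** *Let Assumption 4.1 hold, and let $B=H$, $c\ge c_0$ and $p,\delta\in(0,1)$. With probability at least $1-2\delta$,*
$$\sum_{k=1}^K\Delta_k^2=O\Big(\frac{c^2d^4H^8\iota^5}{p^4(1-p)}\Big).$$
*Hence, for fixed $p$ and a fixed initial state, the uniform mixture of $\pi^1,\dots,\pi^K$ is $\epsilon$-optimal after $K=\tilde O(d^4H^8/\epsilon^2)$ episodes.*

*Proof.* We work on the event of Lemma A.2.

*Step 1: uncertainty over all episodes.* Let $\ell=\lceil\iota/p\rceil$. Except with probability $K(1-p)^\ell\le\delta/2$, every $\ell$ consecutive episodes contain an update. The fit in episode $k$ then includes the first $k-\ell-1$ episodes, so Lemma D.1 gives $\sum_kY_k=O(d\iota^2/p)$.

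For $0\le h<H$, let $\mathcal F_{k,h}$ be generated by $\mathcal F_k$, the first $h$ state-action pairs of episode $k$, and $\min\{L^k,h\}$. Apply Lemma D.2 at level $\delta/(2H)$ for each $h$. It gives $\sum_k\mathbb E[Y_k\mid\mathcal F_{k,h}]=O(d\iota^2/p)$ for all these $h$.

Given $\mathcal F_{k,h}$, the event $L^k\le h$ has probability at least $p$, and on it the rest of the episode follows $\hat\pi^k$. Given $\mathcal F_k$, the event $L^k=1$ has probability $p(1-p)$. Put
$$U_k=(b_1^k+\mathbb P_1W_2^k)(s_1^k,\pi_1^k(s_1^k)),\qquad S=\beta^2H^2d\iota^2/p^2 .$$
As in Lemma A.4, inequality (4) and Jensen's inequality give, for $1\le h<H$,
$$\sum_kW_1^k(s_1^k)^2=O(S),\qquad\sum_k\mathbb P_h\big[(W_{h+1}^k)^2\big](s_h^k,a_h^k)=O(S),\qquad\sum_kU_k^2=O\Big(\frac S{1-p}\Big).\tag{5}$$

*Step 2: states near the ceiling.* Let $J_h^k=\{s:V_h^k(s)>H-\frac12\}$. For $j\le k$ we have $b_h^j\ge b_h^k$, so (1), (2) and backward induction give $\hat V_h^j\ge V_h^k$. For $h\ge2$, comparison (b) gives $\hat V_h^j\le H-1+4W_h^j$. Therefore
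$$\mathbf 1_{J_h^k}\le8W_h^j\qquad(j\le k,\ h\ge2).\tag{6}$$
By (5) and the square of (6),
$$\|\mu_h(J_{h+1}^k)\|_{\Lambda_h^k}^2\le d+\sum_{j<k}\mathbb P_h(J_{h+1}^k\mid s_h^j,a_h^j)=O(S).$$
This also holds for $h=H$, where the set is empty. By Cauchy–Schwarz, there is a number $\kappa=O(H^2\sqrt d\,\iota/p)$ with $\kappa\ge2H$ such that
$$H\,\mathbb P_h\mathbf 1_{J_{h+1}^k}\le(\kappa-1)\,b_h^k\qquad\text{for all }h,k.\tag{7}$$

*Step 3: a substitute for (d).* Drop the index $k$. We show by backward induction that
$$V_h-V_h^\pi\le\kappa(\hat V_h-V_h)+H\mathbf 1_{J_h}.\tag{8}$$
If $s\in J_h$ or $\hat V_h(s)=H$, the right side is at least $H$, and (8) holds at $s$. Otherwise, (1) and (2) give $\hat Q_h-Q_h\ge b_h+\mathbb P_h(\hat V_{h+1}-V_{h+1})$ at $(s,\pi_h(s))$. At this pair, (1), the induction hypothesis and (7) give
$$V_h(s)-V_h^\pi(s)\le b_h+\mathbb P_h(V_{h+1}-V_{h+1}^\pi)\le\kappa b_h+\kappa\,\mathbb P_h(\hat V_{h+1}-V_{h+1})\le\kappa(\hat V_h-V_h)(s).$$

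*Step 4: conclusion.* By (8), (6), (b) and (c), we have $V_2-V_2^\pi\le(5\kappa+8H)W_2\le9\kappa W_2$. Then (1) gives $(V_1-V_1^\pi)(s_1^k)\le9\kappa U_k$. Comparisons (a)–(c) give $V_1^\star-V_1\le5W_1$. Thus $\Delta_k\le5W_1^k(s_1^k)+9\kappa U_k$, and (5) completes the proof. ∎

## Appendix C: Counterexamples to the Printed Statement

Both examples use the following labels, where $\mathbf e_i$ are the standard basis vectors.

| label $s$ | $\mathsf u$ | $\mathsf v$ | $\mathsf x$ | $\mathsf y$ | $\mathsf z$ | $\mathsf o$ |
|---|---|---|---|---|---|---|
| vector $\psi(s)$ | $\mathbf e_1$ | $\mathbf e_2$ | $\mathbf e_3$ | $\mathbf e_4$ | $\mathbf e_5$ | $\frac12(\mathbf e_3+\mathbf e_4+\mathbf e_5+\mathbf e_6)$ |
| payoff $g(s)$ | $\frac12$ | $1$ | $1$ | $1$ | $1$ | $0$ |

A state is a label together with the step number. An action is a distribution $\nu$ of the next label. Its feature is $\mathbb E_\nu\psi$ and its reward is $\mathbb E_\nu g$. Each state has two actions. The first, *stay*, keeps the label. The second equals the first unless we specify it.

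This is a linear MDP with
$$\mu=(\delta_{\mathsf u},\delta_{\mathsf v},\delta_{\mathsf x},\delta_{\mathsf y},\delta_{\mathsf z},\ 2\delta_{\mathsf o}-\delta_{\mathsf x}-\delta_{\mathsf y}-\delta_{\mathsf z}),\qquad\theta=(\tfrac12,1,1,1,1,-3),$$
where $\delta_s$ is a point mass. Assumption 4.1 holds after padding with zeros to $d=30$. If only $\mathsf u$ and $\mathsf v$ are kept, it holds with $d=2$.

Suppose that the data at step $h$ consist of $n_s$ stays at each label $s\ne\mathsf o$. Then $\Lambda_h$ is diagonal, unvisited coordinates have weight zero, and
$$w_h^\top\psi(s)=\frac{n_s}{n_s+1}\big(g(s)+V_{h+1}(s)\big),\qquad\|\psi(s)\|_{\Lambda_h^{-1}}=\frac1{\sqrt{n_s+1}}.\tag{9}$$
The same formula holds for $\hat w_h$ and $\hat V_{h+1}$. Write $D_h=H-h+1$.

**Proposition C.1 (Steps cannot replace episodes).** *Let $B\in\{H,2H\}$, $\beta\ge3H$, $H$ even and $N\ge H^2$. Suppose that ties go to the first action. There is a linear MDP with $d=2$ and a fixed initial state in which $\Delta_k\ge H^3/(64\beta\sqrt N)$ for every $k\le N$.*

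Take $N=K$. Since $\beta=\tilde O(H)$, accuracy $\epsilon$ requires $\tilde\Omega(H^4/\epsilon^2)$ episodes in the worst case, which is $\tilde\Omega(H^5/\epsilon^2)$ steps.

*Proof.* Start at $\mathsf u$, and put $\eta=H/(4\beta\sqrt N)$. At steps $2\le h\le H/2+1$, give $\mathsf u$ the second action $(1-\eta)\delta_{\mathsf u}+\eta\delta_{\mathsf v}$.

Consider a fit to $n<N$ episodes that all stayed. By (9), $Q$ does not prefer the second action. If $n=0$, neither does $\hat Q$, because that action has the smaller bonus.

Let $n\ge1$. In (9) the bonus exceeds the shrinkage, so $\hat V_{h+1}(\mathsf u)\ge D_{h+1}/2$. Hence $\hat w_h^\top\mathbf e_1\ge H/8$ for $h\le H/2+1$, and the second action loses at least $\eta H/8$ in the linear term. In the bonus it gains at most
$$\beta\Big(\sqrt{\tfrac1{n+1}+\eta^2}-\sqrt{\tfrac1{n+1}}\Big)\le\tfrac12\beta\eta^2\sqrt N=\eta H/8 .$$
By induction, both policies stay throughout the first $N$ episodes.

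A policy that always takes the second action reaches $\mathsf v$ with probability $1-(1-\eta)^{H/2}\ge\eta H/4$, and then gains at least $H/4$ in payoff. So $\Delta_k\ge\eta H^2/16$. ∎

**Theorem C.2 (The rate fails with the printed ceiling).** *Fix $p,\delta\in(0,1)$, $c>0$ and $\alpha>4$. Let $B=H=m^{10}$ for an integer $m$, and let $4H^4\le K\le H^\alpha$. There is a linear MDP with $d=30$ for which each of the following holds with probability tending to $1$ as $m\to\infty$.*

1. *For a fixed sequence of initial states and any tie-breaking rule, $\sum_k\Delta_k\ge\frac14H^{5/2}\sqrt K$.*
2. *If $K\le H^{4.05}$ and ties go to the first action, then for a fixed initial state, $\Delta_k>1$ for every $k\le K$.*

Part 1 contradicts the regret bound $\tilde O(H^2\sqrt K)$ of [1, Theorem B.14], even if a term polynomial in $d$ and $H$ is added to it. Part 2 contradicts [1, Theorem B.1] read in episodes, whichever $\pi^k$ is returned.

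*Proof.* Take $m$ large, so that $3H\le\beta=\tilde O(H)$. Put $q=H^2/\sqrt K\le\frac12$. We specify two second actions:

- the *early exit* $(1-q)\delta_{\mathsf z}+q\delta_{\mathsf x}$, at label $\mathsf y$ and step $m$;
- the *late exit* $(1-m^{-2})\delta_{\mathsf z}+m^{-2}\delta_{\mathsf o}$, at label $\mathsf x$ and step $m^9$.

From $\mathsf y$, staying is optimal, and a policy that takes both exits loses at least $qm^8/2$. We will show that $\pi$ takes both exits while $\hat\pi$ tests neither.

Except with probability $2K(1-p)^m\to0$, every $L^k$ is less than $m$ and every $m$ consecutive episodes contain an update. We work on this event. Only $\hat\pi$ can then play an exit, and the fit in episode $k$ includes the first $k-m-1$ episodes.

In Steps 1–3, consider a fit whose data contain no exit, with
$$n_{\mathsf x}\le2m^{20},\qquad n_{\mathsf y}\le2K/m^3.\tag{10}$$

*Step 1: the optimistic value of staying.* Let $\sigma_h(\varphi)=\hat w_h^\top\varphi+\beta\|\varphi\|_{\Lambda_h^{-1}}$, which is convex in $\varphi$. By (9), for $s\in\{\mathsf x,\mathsf y,\mathsf z\}$,
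$$\frac H{\sqrt{n_s+1}}\le\sigma_h(\psi(s))-1-\hat V_{h+1}(s)\le\frac\beta{\sqrt{n_s+1}}.\tag{11}$$
By induction, $\hat Q_h(s,\text{stay})\ge\min\{H,\ D_h(1+H/\sqrt{n_s+1})\}$. With (10), this gives
$$\hat Q_{m^9}(\mathsf x,\text{stay})=H,\qquad\hat Q_m(\mathsf y,\text{stay})\ge D_m+\min\{m-1,\ \tfrac12qm^{3/2}\}.\tag{12}$$

*Step 2: the optimistic value of exiting.* Suppose that $n_{\mathsf z}\ge K/4$. By (11), $\sigma_h(\psi(\mathsf z))\le D_h+\tilde O(q)$. Also $\sigma_h(\psi(\mathsf o))\le\frac32(H+1)+\beta$. By convexity,
$$\hat Q_{m^9}(\mathsf x,\text{exit})\le D_{m^9}+\tilde O(m^8)<H .$$
If moreover $n_{\mathsf x}\ge m^{20}/2$, then $\sigma_m(\psi(\mathsf x))\le H+\tilde O(1)$ by (11), and so
$$\hat Q_m(\mathsf y,\text{exit})\le D_m+q\big(m+\tilde O(1)\big).$$
Since $q\le\frac12$, each of these values is strictly below the corresponding value in (12).

*Step 3: exploitation takes both exits.* Suppose that
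$$n_{\mathsf x},n_{\mathsf y}\ge m^{18},\qquad n_{\mathsf z}\ge K/m^2.\tag{13}$$
Each backup in (9) shrinks the value by at most $2H/n_s$. Hence $w_h^\top\psi(s)\ge D_h-2H^2/n_s\ge D_h-2m^2$ for $s\in\{\mathsf x,\mathsf y,\mathsf z\}$. The unclipped estimate of the late exit is therefore at least
$$(1+\tfrac12m^{-2})(D_{m^9}-2m^2)\ge D_{m^9}+m^8/3 .$$
The right side is below $H$, and the estimate of staying is at most $D_{m^9}$. So $\pi$ takes the late exit.

At earlier steps, $V_h(\mathsf x)\ge\min\{H,\ V_{h+1}(\mathsf x)+1-2m^{-8}\}$. It follows that $V_{m+1}(\mathsf x)=H$ and $w_m^\top\psi(\mathsf x)\ge H$. The estimate of the early exit is thus at least
$$(1-q)D_m-2H^2m^2/K+qH=D_m+q(m-1)-2q^2m^{-18}>D_m .$$
The estimate of staying is at most $D_m$, so $\pi$ takes the early exit as well.

*Part 1.* Use three consecutive blocks of episodes. The first starts at $\mathsf z$, the second starts at $\mathsf x$ and has length $m^{20}$, and the third starts at $\mathsf y$ and has length $\lceil K/m^3\rceil$. Then (10) always holds. By Step 2 and induction on $k$, no exit is ever played. Condition (13) holds in at least $K/(2m^3)$ episodes of the third block. By Step 3,
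$$\sum_k\Delta_k\ge\frac K{2m^3}\cdot\frac{qm^8}2=\tfrac14H^{5/2}\sqrt K .$$

*Part 2.* Give $\mathsf u$ the second action from Proposition C.1, with $N=\lceil K/m\rceil$. Add an initial state at which both actions lead to $\mathsf u$, $\mathsf x$ and $\mathsf y$ with probabilities $\frac12$, $m^{20}/K$ and $m^{-3}$, and otherwise to $\mathsf z$. From step $2$ on, the groups $\{\mathsf u,\mathsf v\}$ and $\{\mathsf x,\mathsf y,\mathsf z,\mathsf o\}$ are closed and have orthogonal features, so their fits do not interact.

By Chebyshev's inequality, with probability tending to $1$, condition (10) holds for all $k\le K$ and condition (13) holds for all $k>N$. Since $K\le H^{4.05}$, we have $q\ge m^{-1/4}$, so both values in (12) equal $H$. Ties go to staying, so no exit is ever played.

For $k\le N$, the proof of Proposition C.1 gives $\Delta_k\ge H^3/(128\beta\sqrt N)=\tilde\Omega(m^{1/4})>1$. For $k>N$, Step 3 gives $\Delta_k\ge m^{-3}\cdot qm^8/2>1$. ∎

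## Appendix D: Auxiliary Lemmas

**Lemma D.1 (Elliptical potential with delay).** *Let $x_1,\dots,x_n\in\mathbb R^d$ have norm at most $1$. Put $G_j=I+\sum_{i\le j}x_ix_i^\top$, with $G_j=I$ for $j\le0$. If $\Gamma_j\succeq G_{j-\ell}$ for all $j$, then*
$$\sum_{j=1}^n\|x_j\|_{\Gamma_j^{-1}}^2\le(\ell+1)\,d\log(1+n).$$

*Proof.* We have $G_j\preceq G_{j-\ell}+\ell I\preceq(\ell+1)\Gamma_j$. By the matrix determinant lemma,
$$\|x_j\|_{G_j^{-1}}^2=1-\frac{\det G_{j-1}}{\det G_j}\le\log\frac{\det G_j}{\det G_{j-1}} .$$
These terms sum to at most $\log\det G_n\le d\log(1+n)$. ∎

**Lemma D.2 (Multiplicative Chernoff bound).** *Let $(\mathcal F_k)$ be a filtration, and let $X_k\in[0,1]$ be $\mathcal F_{k+1}$-measurable. With probability at least $1-\delta$,*
$$\sum_{k\le K}\mathbb E[X_k\mid\mathcal F_k]\le2\sum_{k\le K}X_k+2\log(1/\delta).$$

*Proof.* Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E[e^{-X_k}\mid\mathcal F_k]\le\exp(-\frac12\mathbb E[X_k\mid\mathcal F_k])$. So $\exp\sum_k\big(\frac12\mathbb E[X_k\mid\mathcal F_k]-X_k\big)$ has mean at most $1$. Apply Markov's inequality. ∎
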